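\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{An exact percolation criterion for parallel retrieval of finite unbiased patterns on arbitrary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine which architectures allow a network of $N$ neurons to retrieve its diluted patterns in parallel without cross-talk. The patterns have independent unbiased $\pm1$ entries, and their sizes and strengths are bounded or obey a tail condition. The graph linking neurons to patterns is otherwise arbitrary. Keep each link independently, with probability equal to the pair correlation that its pattern would induce if stored alone. We prove that cross-talk is $o(N)$ if and only if the resulting graph has on average $o(N)$ independent loops. Both are equivalent to the quenched and annealed free energies agreeing up to $o(N)$. Patterns of size two give, under the same tail condition, the exact annealed region of zero-field Ising spin glasses with independent symmetric couplings on arbitrary graphs. For patterns of equal size and strength we deduce a bound on the load that holds for every architecture, and is sharp at integer neuron degree.
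\end{abstract}

\maketitle

In the associative memory of Hopfield \cite{hopfield}, every pattern occupies all the neurons. Patterns are recalled one by one, and the analysis of Amit, Gutfreund and Sompolinsky \cite{AGS} shows how their interference turns the neural network (NN) into a spin glass (SG) as the load grows.

A different mode of operation appears when each pattern involves only part of the network, since many patterns can then be recalled together \cite{multi}. Such a NN is described by a bipartite graph that joins each pattern to the neurons it uses. For $P=\alpha N$ patterns of finite size, replica theory predicts a phase in which each pattern is retrieved as if it were the only one stored \cite{long}. Sollich, Tantari, Annibale and Barra \cite{STAB} located the boundary of this phase for random graphs with given degree distributions, through the linear instability of the cavity equations. They observed that at zero temperature it reduces to the percolation threshold of the graph, and that narrow degree distributions perform best. This raises two questions that no single ensemble can settle. Which property of an architecture decides whether retrieval is free of cross-talk? And how large a load can the best architecture carry?

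Rigorous results on the corresponding SG problem, the extent of the annealed region, have so far concerned particular classes of graphs. These include the complete graph \cite{ALR}, sparse random graphs and factor graphs \cite{GT,COKPZ,charting,MSS}, and deterministic graphs under a spectral condition \cite{MR}. On trees the relevant threshold is that of reconstruction \cite{EKPS}, and for interactions among many spins it need not coincide with the linear instability \cite{GP}. On general graphs a one-sided comparison is known: noisy pair observations carry no more information than a suitable bond percolation \cite{Sam,PW,AB}. For the correlation of two given spins this bound cannot be reversed, even up to a constant. Along a chain of double bonds its two sides decay at different exponential rates.

Here we show that for extensive quantities a converse does hold, on every graph. We also prove both directions for Hebbian patterns of any finite size. The connection with percolation seen in \cite{STAB} at zero temperature thus persists at all temperatures and for all architectures, provided one counts loops rather than asking for a giant cluster. We then use this criterion to prove the critical surface of \cite{STAB} for unbiased patterns and to bound the load over all architectures.

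We take $N$ neurons $\sigma_i=\pm1$ and $P$ patterns. An \emph{architecture} $G$ assigns to each pattern $\mu$ a set $O(\mu)$ of $e_\mu\ge2$ neurons and a strength $\beta_\mu\in(0,\infty)$. Smaller patterns have no effect and are ignored. In \cite{STAB} all strengths equal the inverse temperature $\beta$. We regard $G$ as a bipartite graph with \emph{links} $(i,\mu)$, $i\in O(\mu)$, and place no restriction on $P$ or on the neuron degrees. Each link carries an independent uniform sign $\xi_i^\mu$, and
\begin{equation}
Z=\sum_\sigma\exp\Big(\frac12\sum_\mu\beta_\mu m_\mu^2\Big),\qquad
m_\mu=\sum_{i\in O(\mu)}s_i^\mu,\qquad s_i^\mu=\xi_i^\mu\sigma_i .
\end{equation}
Gibbs averages are written $\langle\cdot\rangle$.

If $\mu$ is stored alone, $s^\mu$ has a Curie--Weiss law $\pi_\mu$, whose density with respect to the uniform law is $F_\mu\propto e^{\beta_\mu m_\mu^2/2}$. Let $\langle\cdot\rangle_z$ be the average over a centred Gaussian of variance $\beta_\mu$. By Gaussian linearization, $\pi_\mu$ is sampled by drawing $z$ from this Gaussian reweighted by $\cosh^{e_\mu}z$, and then independent signs $s_i^\mu$ of mean $t_\mu=\tanh z$. The correlation of two of these signs is
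\begin{equation}\label{theta}
\theta_\mu=\E\, t_\mu^2=\frac{\langle\sinh^2z\,\cosh^{e_\mu-2}z\rangle_z}{\langle\cosh^{e_\mu}z\rangle_z}.
\end{equation}
When all strengths equal $\beta$ we also write $\theta_e$ for its value at size $e$. It increases with $e$, and $\theta_2=\tanh\beta$.

Retrieval of $\mu$ is described by the overlap distribution $P_\mu(m)=\E\langle\delta_{m_\mu,m}\rangle$. Let $P^0_\mu$ be the law of $m_\mu$ under $\pi_\mu$. We define the \emph{cross-talk} and the \emph{annealed gap} by
\begin{equation}
X=\sum_\mu\theta_\mu\|P_\mu-P_\mu^0\|_{\rm TV},\qquad \Delta=\ln\E Z-\E\ln Z .
\end{equation}
For a fixed common strength the weights $\theta_\mu$ are immaterial. If also $P=O(N)$, then $X=o(N)$ says that all but $o(N)$ patterns have asymptotically the overlap distribution of an isolated pattern. This is the behaviour of the parallel processor of \cite{STAB}.

\medskip
{\em Percolation criterion --} Let $\omega$ be the random graph obtained by keeping each link $(i,\mu)$ independently with probability $\theta_\mu$. Kept links are called open. The number of independent loops of a graph is its cycle rank, $\cyc=\#\text{edges}-\#\text{vertices}+\#\text{components}$. Put
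\begin{equation}
K=\E\cyc(\omega),\qquad R_k=\sum_{\mu:\ \max(e_\mu,\beta_\mu)>k}\beta_\mu e_\mu^2 .
\end{equation}
The term $R_k$ vanishes when all sizes and strengths are at most $k$.

\begin{theorem}\label{main}
For every integer $k\ge2$ and every $\eps>0$ there is a constant $C(k,\eps)$ with the following property. For every $N$, every architecture, and any two $Q,Q'$ of the quantities $X,\Delta,K$,
\begin{equation}\label{maineq}
Q\le C(k,\eps)\,(Q'+R_k)+\eps N .
\end{equation}
Hence, along any sequence of architectures with $\lim_{k\to\infty}\limsup_{N\to\infty}R_k/N=0$,
\[
X=o(N)\iff\Delta=o(N)\iff K=o(N).
\]
\end{theorem}

Since (\ref{maineq}) is linear, it can be averaged over a random architecture. A pattern of size two is a coupling $\pm\beta_\mu$, and both of its links are open with probability $\tanh^2\beta_\mu$. Conditioning on the absolute values of the couplings therefore gives the following.

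\begin{corollary}\label{sg}
For each $N$ let $(J_{ij})_{1\le i<j\le N}$ be independent, symmetric and integrable, with laws that may depend on $i,j,N$. Assume that $\lim_{k\to\infty}\limsup_N N^{-1}\sum_{i<j}\E[|J_{ij}|;|J_{ij}|>k]=0$. Then
\begin{equation}\label{annealed}
\E\ln\sum_\sigma e^{\sum_{i<j}J_{ij}\sigma_i\sigma_j}=N\ln2+\sum_{i<j}\E\ln\cosh J_{ij}-o(N)
\end{equation}
if and only if bond percolation with probabilities $\E\tanh^2J_{ij}$ has expected cycle rank $o(N)$.
\end{corollary}

The next four parts prove Theorem~\ref{main}. We use Pinsker's inequality, the variational formula and tensorization for relative entropy ($\KL$), and the bounded differences inequality \cite{BLM}. We also use the Harris and van den Berg--Kesten (BK) inequalities \cite{Grimmett}. The letter $C$ denotes constants that depend only on $k$, and any further dependence is shown by subscripts.

Write $s_S=\prod_{i\in S}s_i$. Then $F_\mu=1+\sum_S\theta_{\mu,S}s^\mu_S$, where $S$ runs over the nonempty even subsets of $O(\mu)$ and $\theta_{\mu,S}=\E\,t_\mu^{|S|}\in[0,\theta_\mu]$. If $e_\mu,\beta_\mu\le k$, the Gaussian representation gives $\theta_\mu\ge\beta_\mu/C$ and $\E\,t_\mu^4\le C\beta_\mu^2$. Hence
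\begin{equation}\label{small}
|\ln F_\mu|\le C\theta_\mu,\qquad \theta_{\mu,S}\le C\theta_\mu^2\quad\text{for }|S|\ge4 .
\end{equation}

We shall often add the patterns in order, writing $G_{<\mu}$ and $\omega_{<\mu}$ for the graphs formed by the patterns before $\mu$. A pattern with at least two open links either closes a loop or merges clusters of neurons, and mergers happen fewer than $N$ times. The cycle rank grows by at most the number of pairs of open links that lead to a common cluster. Taking expectations,
\begin{equation}\label{WK}
W:=\sum_\mu\theta_\mu^2\le N+K,\qquad
K\le\sum_\mu\theta_\mu^2\sum_{\{i,j\}}\Prob(i\leftrightarrow j\text{ in }\omega_{<\mu}).
\end{equation}
Here and below, $\{i,j\}$ runs over the pairs in $O(\mu)$.

\medskip
{\em Overlaps and free energy --} Let
\[
L(\xi)=Z/\E Z=2^{-N}\sum_\sigma\prod_\mu F_\mu(\xi^\mu\sigma),
\]
so that $\Delta=-\E\ln L$. The function $L$ is invariant under the gauge transformations $\xi_i^\mu\to\xi_i^\mu\sigma_i$. Let $L_\mu$ be the ratio of $L$ to the same function for the architecture without $\mu$. It is a Gibbs average of $F_\mu$ in that smaller system, so its mean over $\xi^\mu$ is one.

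\begin{lemma}\label{overlap}
For every architecture, $X\le\sqrt{W\Delta/2}$ and $\Delta\le CX+R_k$.
\end{lemma}

\begin{proof}
Let $\Pi=\prod_\mu\pi_\mu$, and let $\widehat\Pi$ be the law of $s=(s^\mu)_\mu$ under $\E\langle\cdot\rangle$. Gauge invariance gives $\widehat\Pi(s)=\Pi(s)/L(s)$ and $L(s)=L(\xi)$, so
\begin{equation}\label{DeltaKL}
\Delta=\KL(\widehat\Pi\,\|\,\Pi).
\end{equation}
As $\Pi$ is a product, the relative entropies of the marginals sum to at most $\Delta$. Pinsker's inequality and Cauchy--Schwarz give the first bound.

By tensorization, $\Delta\le\sum_\mu h_\mu$, where $h_\mu$ is the mean relative entropy, with respect to $\pi_\mu$, of the law of $s^\mu$ given the other blocks. This conditional law is proportional to $\pi_\mu/L_\mu$. Tilting a law by $e^f$ costs relative entropy at most $\min\{\operatorname{osc}f,(\operatorname{osc}f)^2/8\}$, where $\operatorname{osc}f=\max f-\min f$. So $h_\mu\le\beta_\mu e_\mu^2/2$ for every pattern.

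If $e_\mu,\beta_\mu\le k$, then $1/C\le L_\mu\le C$. The squared oscillation of $\ln L_\mu$ is then at most $C$ times the uniform average of $(L_\mu-1)^2/L_\mu$ over block $\mu$. That average is a gauge-invariant function of the other blocks, so it may be evaluated at $\xi$ in place of $s$. Thus
\[
h_\mu\le C\,\E\frac{(L_\mu-1)^2}{L_\mu}=C\Big(\E\frac1{L_\mu}-1\Big)=C\big(\E\langle 1/F_\mu\rangle-1\big).
\]
The function $1/F_\mu$ depends only on $m_\mu$, has mean one under $P^0_\mu$, and has oscillation at most $C\theta_\mu$ by (\ref{small}). Therefore $h_\mu\le C\theta_\mu\|P_\mu-P_\mu^0\|_{\rm TV}$.
\end{proof}

By (\ref{DeltaKL}), $\Delta=o(N)$ also says that the overlaps are jointly independent up to a relative entropy $o(N)$.

Deleting pattern $\mu$ lowers $\Delta$ by $-\E\ln L_\mu\in[0,\beta_\mu e_\mu^2/2]$. It lowers $K$ by at most $e_\mu\theta_\mu$. This is at most $\beta_\mu e_\mu^2$, because under $\pi_\mu$ the conditional mean of a sign given the others is at most $\beta_\mu e_\mu$ in modulus. Lemma~\ref{overlap} and (\ref{WK}) also give $X\le\eps(N+K)+\Delta/\eps$. It therefore suffices to prove (\ref{maineq}) for $\{Q,Q'\}=\{\Delta,K\}$ when all $e_\mu,\beta_\mu\le k$. We assume these bounds until Theorem~\ref{main} is proved.

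\medskip
{\em Planted patterns --} As is customary for random factor graphs \cite{COKPZ,charting}, we pass to a planted law $\Prob^*$. Under it $\sigma$ is uniform, $s\sim\Pi$ is independent of $\sigma$, and $\xi_i^\mu=s_i^\mu\sigma_i$. Then $\xi$ has density $L$ with respect to the uniform law, and the law of $\sigma$ given $\xi$ is the Gibbs measure. Put $D=\E^*\ln L$. The quantities $D$ and $\Delta$ are the two relative entropies between the planted and uniform laws of $\xi$.

Changing $\xi^\mu$ changes $\ln L$ by at most $C\theta_\mu$. Under either law $\ln L$ is a function of independent blocks, since $L(\xi)=L(s)$. Its centred logarithmic moment generating function is therefore at most $C\lambda^2W$ under both. Its two means differ by $D+\Delta$. The variational formula gives $\lambda(D+\Delta)\le\min(D,\Delta)+C\lambda^2W$ for all $\lambda>0$, and so
\begin{equation}\label{transfer}
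\Delta\le D/\lambda+C\lambda(N+K),\qquad D\le\Delta/\lambda+C\lambda(N+K).
\end{equation}
Taking $\lambda$ small, we see that Theorem~\ref{main} follows from the next two statements.

\begin{proposition}\label{lower}
For every $\eps>0$, $K\le C_\eps D+\eps N$.
\end{proposition}

\begin{proposition}\label{upper}
For every $\eps>0$, $D\le C_\eps K+\eps N$.
\end{proposition}

Both proofs reveal the spins in a small set $H$ of neurons, a device familiar from \cite{Montanari,COKPZ}. Let $D^H$ be the mean relative entropy, with respect to the uniform law, of the law of $\xi$ given these spins. It exceeds $D$ by their mutual information with $\xi$, so $D\le D^H\le D+|H|$. For $S\subseteq O(\mu)$ put
\[
x_{\mu,S}=\E^*\big[\sigma_S\,\big|\,\xi^1,\dots,\xi^{\mu-1},(\sigma_i)_{i\in H}\big].
\]
Under the same conditioning, $\xi^\mu$ has density $1+\sum_S\theta_{\mu,S}\,x_{\mu,S}\,\xi^\mu_S$. Its relative entropy is at most its $\chi^2$ divergence. By Pinsker's inequality it is at least $\theta_\mu^2x_{\mu,ij}^2/2$ for each pair. The chain rule gives
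\begin{equation}\label{chain}
\frac1{k^2}\sum_\mu\theta_\mu^2\sum_{\{i,j\}}\E^*x_{\mu,ij}^2\ \le\ D^H\ \le\ \sum_\mu\theta_\mu^2\sum_S\E^*x_{\mu,S}^2 .
\end{equation}

\medskip
{\em Loops produce cross-talk --} We prove Proposition~\ref{lower}. Short loops will be detected directly, at the price of a large constant. A long loop will be cut at revealed neurons, which leaves two arms. These behave as on a tree, up to errors controlled by the short loops.

Fix an integer $\ell\ge2$. Call neuron $i$ a \emph{hub} if $\sum_{\mu:\,i\in O(\mu)}\theta_\mu^2>k\ell$. There are at most $W/\ell$ hubs. Call two patterns \emph{adjacent} if they share a neuron that is not a hub, and give a set $\cS$ of patterns the weight $w(\cS)=\prod_{\mu\in\cS}\theta_\mu^2$. The patterns adjacent to a given one have total weight at most $k^2\ell$. Adding them one at a time shows that, for nonempty $\cS_0$,
\begin{equation}\label{count}
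\sum_{\cS\supseteq\cS_0\ \text{connected},\ |\cS|\le8\ell}w(\cS)\le C_\ell\,w(\cS_0).
\end{equation}

Paths and cycles are self-avoiding in the bipartite graph, and their length is the number of patterns they contain. For a set of links $\gamma$, let $p(\gamma)$ be the probability that all of them are open. For a path $\gamma$ between neurons $i$ and $j$, define
\[
Y_\gamma=\sqrt{p(\gamma)}\prod_{(l,\nu)\in\gamma}s_l^\nu=\sigma_i\sigma_j\sqrt{p(\gamma)}\prod_{(l,\nu)\in\gamma}\xi_l^\nu .
\]
Moments of these variables factor over patterns, and $\E^*Y_\gamma=p(\gamma)$. In $\E^*Y_\gamma Y_{\gamma'}$, a pattern $\nu$ used by just one path contributes $\theta_\nu^2$. A pattern used by both contributes $\theta_\nu^2$, $\theta_\nu^3$ or $\theta_\nu^2\,\E t_\nu^4\ge\theta_\nu^4$, according as the paths share two, one or none of its links. In a product of more paths, every pattern used still contributes a number in $[0,\theta_\nu^2]$. Hence
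\begin{equation}\label{moments}
\E^*Y_\gamma Y_{\gamma'}\ge p(\gamma)p(\gamma'),\qquad 0\le\E^*Y_{\gamma_1}\cdots Y_{\gamma_r}\le w(\cS),
\end{equation}
where $\cS$ is the set of patterns on $\gamma_1,\dots,\gamma_r$.

\emph{Step 1: short loops.} Let $\Lambda$ be the sum of $p$ over all hub-free cycles of length at most $4\ell+1$. Take $H=\emptyset$, and fix $\mu$ and $\{i,j\}$. Let $U=\sum_\gamma Y_\gamma$, summed over the hub-free paths from $i$ to $j$ in $G_{<\mu}$ of length at most $4\ell$.

The patterns of two such paths form a connected set, and a set of at most $8\ell$ patterns carries at most $C_\ell$ paths. So (\ref{count}) and (\ref{moments}) give $\E^*U^2\le C_\ell\,\E^*U$. Since $\sigma_i\sigma_jU$ is a function of $\xi^1,\dots,\xi^{\mu-1}$, Cauchy--Schwarz gives $(\E^*U)^2\le\E^*x_{\mu,ij}^2\,\E^*U^2$. Therefore $\sum_\gamma p(\gamma)\le C_\ell\,\E^*x_{\mu,ij}^2$. Every cycle counted in $\Lambda$ consists of its last pattern $\mu$ and one such path. By (\ref{chain}),
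\begin{equation}\label{short}
\Lambda\le C_\ell D .
\end{equation}

\emph{Step 2: cutting the other loops.} Now let $H$ contain all hubs, and each other neuron independently with probability $1/\ell$. Then $\E|H|\le(2N+K)/\ell$. An \emph{arm} from $i\in O(\mu)$ is a path in $G_{<\mu}$ of length at most $\ell$ that starts at $i$ and whose last neuron, and no other, belongs to $H$. If $i\in H$, the only arm is the trivial one. Given $H$, let $\tau_i$ be the probability that some arm from $i$ is open.

Suppose that $i\leftrightarrow j$ in $\omega_{<\mu}$, and choose an open path between them. Hub-free paths of length at most $2\ell$ contribute at most $\Lambda$ to the second sum in (\ref{WK}). For any other path, walk from each end until a hub is reached or $\ell$ patterns have been crossed. The two segments share no link, and each meets $H$ with probability at least $1/2$. By the Harris inequality both do so with probability at least $1/4$, and in that case there are link-disjoint open arms from $i$ and $j$. The BK inequality for fixed $H$ yields
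\begin{equation}\label{cut}
K\le\Lambda+4\,\E_H\sum_\mu\theta_\mu^2\sum_{\{i,j\}}\tau_i\tau_j .
\end{equation}

\emph{Step 3: weights for the arms.} Fix $H$ and $\mu$. The arms from $i$, read as sequences of links, are the leaves of the tree of their prefixes. Open the edges of this tree independently, each with the probability of the corresponding link. Let $\rho_i$ be the probability that some leaf is joined to the root.

We have $\tau_i\le\rho_i$. To see this, let $\tau(v)$ be the probability that a prefix $v$ has an open completion to an arm in $\omega$. By self-avoidance this event does not involve the links of $v$. The Harris inequality then gives $1-\tau(v)\ge\prod_b(1-p(b)\tau(vb))$, where $b$ runs over the possible next links. On the tree the same recursion holds with equality, and the claim follows by induction.

We next use the second-moment estimate of Lyons \cite{Lyons}, with the proof of \cite{BPP}. Order the leaves lexicographically. In the tree percolation, let $a_\gamma\in[0,1]$ be the probability that $\gamma$ is the first open arm, given that it is open. Let $\gamma\wedge\gamma'$ denote the common prefix of two arms. If $\gamma\le\gamma'$, the event that $\gamma$ is first does not involve the edges of $\gamma'$ beyond this prefix. Decomposing the event that $\gamma'$ is open according to the first open arm gives
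\[
\sum_{\gamma\le\gamma'}a_\gamma\frac{p(\gamma)p(\gamma')}{p(\gamma\wedge\gamma')}=p(\gamma').
\]
Consequently
\begin{equation}\label{energy}
\sum_\gamma a_\gamma p(\gamma)=\rho_i,\qquad
\sum_{\gamma,\gamma'}a_\gamma a_{\gamma'}\frac{p(\gamma)p(\gamma')}{p(\gamma\wedge\gamma')}\le2\rho_i .
\end{equation}

\emph{Step 4: estimating a pair of spins.} Put $U_i=\sum_\gamma a_\gamma Y_\gamma$, summed over the arms from $i$. Path sums of this kind were used for synchronization on lattices in \cite{AMMSS}. The variable $\sigma_iU_i$ is a function of $\xi^1,\dots,\xi^{\mu-1}$ and the revealed spins. By (\ref{moments}), $\E^*U_iU_j\ge\rho_i\rho_j$.

Expand $\E^*U_i^2U_j^2$ over two arms $\gamma,\gamma'$ from $i$ and two arms $\delta,\delta'$ from $j$. Call the quadruple \emph{regular} if its links, together with $(i,\mu)$ and $(j,\mu)$, contain no cycle avoiding $H$. In that case the arms from $i$ share no pattern with those from $j$, and two arms from the same neuron meet no common pattern after they branch. The factors listed before (\ref{moments}) then give
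\[
\E^*Y_\gamma Y_{\gamma'}Y_\delta Y_{\delta'}=\frac{p(\gamma)p(\gamma')}{p(\gamma\wedge\gamma')}\,\frac{p(\delta)p(\delta')}{p(\delta\wedge\delta')} .
\]
By (\ref{energy}), regular quadruples contribute at most $4\rho_i\rho_j$.

Let $r_{\mu,ij}$ be the contribution of the other quadruples. The patterns of such a quadruple, together with $\mu$, form a connected set $\cS$ of size at most $4\ell+1$. This set contains the patterns of a cycle counted in $\Lambda$. Each $\cS$ arises from at most $C_\ell$ choices of $\mu,i,j$ and the four arms. So (\ref{count}) and (\ref{moments}) give
\begin{equation}\label{error}
\sum_\mu\theta_\mu^2\sum_{\{i,j\}}r_{\mu,ij}\le C_\ell\Lambda .
\end{equation}
Expanding $\E^*(x_{\mu,ij}-\sigma_i\sigma_jU_iU_j/4)^2\ge0$, we find
\[
\E^*x_{\mu,ij}^2\ \ge\ \tfrac12\E^*U_iU_j-\tfrac1{16}\E^*U_i^2U_j^2\ \ge\ \tfrac14\rho_i\rho_j-\tfrac1{16}r_{\mu,ij}.
\]
Insert this and $\tau_i\le\rho_i$ into (\ref{cut}), and use (\ref{chain}), (\ref{error}) and (\ref{short}). The result is
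\[
K\le C_\ell\Lambda+16k^2\,(D+\E|H|)\le C_\ell D+\frac{16k^2}{\ell}(2N+K).
\]
The factor $16k^2$ does not depend on $\ell$, so taking $\ell$ large proves Proposition~\ref{lower}. \qed

\medskip
{\em Cross-talk requires loops --} For patterns of size two, Proposition~\ref{upper} follows from the known comparison of noise with erasures \cite{Sam,PW}. For larger patterns we use the fact that $\pi_\mu$ is ferromagnetic, through an inequality of Ding, Song and Sun \cite{DSS}. It states that in a finite Ising model with nonnegative pair couplings and arbitrary external fields $g$, possibly infinite at sites other than $0$ and $j$,
\begin{equation}\label{dss}
\langle s_0\,|\,s_j=1\rangle_g-\langle s_0\,|\,s_j=-1\rangle_g\le2\langle s_0s_j\rangle_{g=0}.
\end{equation}
This is their Theorem 1.1, with the additional field infinite at $j$ and zero elsewhere.

In this part we also allow \emph{rigid} patterns, which have $e_\mu=2$, $t_\mu=\pm1$ and $\theta_\mu=1$. Under $\Prob^*$ a rigid pattern reveals exactly the product of its two spins. Equations (\ref{WK}) and (\ref{chain}) remain valid.

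\begin{lemma}\label{tree}
Let the architecture be a tree rooted at a neuron $o$, and let $\partial$ be a set of leaf neurons. Then $y=\E^*[\sigma_o\,|\,\xi,(\sigma_i)_{i\in\partial}]$ satisfies $\E^*y^2\le\Prob(o\leftrightarrow\partial\text{ in }\omega)$.
\end{lemma}

\begin{proof}
Let $t$ be either a uniform sign or one of the $t_\mu$, and put $\theta=\E t^2$. Given $t$, let $s_0,\dots,s_n$ be independent signs of mean $t$, with $n=e_\mu-1$ in the second case. For $1\le j\le n$, let $\zeta_j$ be an observation generated from $s_j$ with independent noise. Suppose that $y_j=\E[s_j|\zeta_j]$ has a symmetric law, with $\E y_j^2=q_j$. We claim that
\begin{equation}\label{star}
\E\big(\E[s_0|\zeta_1,\dots,\zeta_n]^2\big)\le\theta\Big[1-\prod_{j=1}^n(1-\theta q_j)\Big].
\end{equation}

Condition on $\zeta_1,\dots,\zeta_{j-1}$, and let $f$ and $v$ be the conditional mean and variance of $t$. We show that observing $\zeta_j$ lowers $v$ on average by at most $\theta q_jv$. We may assume $|f|<1$, since otherwise $v=0$. The sign $s_j$ also has conditional mean $f$. Observing $\zeta_j$ reweights the law of $y_j$ by $1+fy_j$ and changes this mean to $(f+y_j)/(1+fy_j)$. By symmetry, the variance of the new mean is
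\[
\E\frac{y_j^2(1-f^2)^2}{1+fy_j}=\E\frac{y_j^2(1-f^2)^2}{1-f^2y_j^2}\le q_j(1-f^2),
\]
where $y_j$ has its unconditional law.

The conditional mean of $t$ given $s_j$ is $f+\kappa(s_j-f)$, with $\kappa=v/(1-f^2)$. If $t$ is a sign, then $\kappa=1=\theta$. Otherwise $2\kappa$ is the left side of (\ref{dss}) for $\pi_\mu$ with fields $\tanh^{-1}y_l$ at the sites $1\le l<j$, so again $\kappa\le\theta$. The mean decrease of $v$ is thus at most $\kappa^2q_j(1-f^2)=\kappa q_jv\le\theta q_jv$. It follows that the final conditional variance of $t$ has mean at least $\theta\prod_j(1-\theta q_j)$. This is (\ref{star}), because $s_0$ and $t$ have the same conditional mean.

Now proceed from the leaves to the root. At a neuron, apply (\ref{star}) with $t$ equal to its spin and $\zeta_j$ the data in its $j$th branch. At a pattern $\mu$ with parent neuron $0$, take $t=t_\mu$, and let $\zeta_j$ consist of $\xi_j^\mu$ and the data below the child $j$. Estimating $s_j^\mu$ from $\zeta_j$ is the same as estimating $\sigma_j$ from the data below $j$. Likewise, once the independent sign $\xi_0^\mu$ is given, estimating $s_0^\mu$ is the same as estimating $\sigma_0$. The required symmetry follows from the invariance of $\Prob^*$ under $(\sigma,\xi)\to(-\sigma,\xi)$. In both cases the right side of (\ref{star}) is increasing in the $q_j$, and is exactly the recursion for the probability of an open path to $\partial$.
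\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
\emph{Step 1: removing weak patterns.} Each $\xi^\mu$ is uniform under $\Prob^*$. So $D$ is the relative entropy between the joint law of the observations $(\xi^\mu)_\mu$ and the product of their marginals. For any family of observations, this quantity equals its value without one member plus the mutual information of that member with the others.

Fix $\eta\in(0,1)$, and call $\mu$ weak if $\theta_\mu<\eta$. Take $\omega$ independent of the planted model. We replace the weak $\xi^\mu$ one at a time by new observations $\zeta^\mu$. The observation $\zeta^\mu$ records which links of $\mu$ are open. If exactly two are open, say those to $i$ and $j$, it also records $\sigma_i\sigma_j$.

Let $x_S$ be the conditional mean of $\sigma_S$ given all the other current observations. From (\ref{small}) and the bound $(1+u)\ln(1+u)\le u+u^2/2+|u|^3$ for $u\ge-1$, the mutual information before the replacement satisfies
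\[
I(\xi^\mu;\text{others})\le\tfrac12\theta_\mu^2\sum_{\{i,j\}}\E^*x_{ij}^2+C\theta_\mu^3 .
\]
By Pinsker's inequality, the one after it satisfies
\[
I(\zeta^\mu;\text{others})\ge\tfrac12\theta_\mu^2(1-\theta_\mu)^{e_\mu-2}\sum_{\{i,j\}}\E^*x_{ij}^2 .
\]
Each replacement thus loses at most $C\theta_\mu^3$.

Now condition on the open links of the weak patterns. What remains is the planted model of an architecture $G'$, made of the patterns that are not weak and of some rigid ones. Its percolation graph can be realized as a subgraph of $\omega$. Therefore
\begin{equation}\label{weak}
D\le\E D(G')+C\eta(N+K),\qquad \E K(G')\le K .
\end{equation}
All patterns of $G'$ have $\theta_\mu\ge\eta$. By (\ref{WK}) there are at most $(N+K')/\eta^2$ of them, where $K'=K(G')$.

\emph{Step 2: most neighbourhoods are trees.} Work in $G'$, and fix integers $M,\ell\ge2$. The hubs are now the neurons of degree larger than $M$, and $H$ is the set of hubs. Thus $|H|\le k(N+K')/(\eta^2M)$. Define adjacency as before, and let $B_\mu$ be the set of patterns within $\ell$ adjacency steps of $\mu$. Its size is at most $b=(kM)^{\ell+1}$.

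Call $\mu$ \emph{bad} if the patterns of $B_\mu$ carry a hub-free cycle. A greedy choice selects at least a fraction $b^{-2}$ of the bad patterns so that their sets $B_\mu$ are disjoint. The corresponding cycles are link-disjoint, and each is open with probability at least $\eta^{2b}$. So there are at most $b^2\eta^{-2b}K'$ bad patterns.

Suppose $\mu$ is not bad. Split each hub into leaves, one per link. Then $B_\mu$ and its neurons form a tree. Delete $\mu$ and all later patterns, and let $\cT_i$ be the component of $i\in O(\mu)$. Let $\partial_i$ consist of its hubs and of its neurons that are separated from $i$ by $\ell$ patterns. Reveal the spins in all the $\partial_i$, in addition to $H$ and $\xi^1,\dots,\xi^{\mu-1}$.

By the Markov property, the conditional mean of $\sigma_S$ becomes $\prod_{i\in S}y_i$, where $y_i$ is the conditional mean of $\sigma_i$ computed in $\cT_i$. By gauge invariance, $\sigma_iy_i$ is a function of the $s^\nu$ with $\nu\in\cT_i$. The $y_i^2$ are therefore independent, and their laws are unaffected by the splitting of hubs. Jensen's inequality and Lemma~\ref{tree} give, for any two distinct $i,j\in S$,
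\begin{equation}\label{twoarms}
\E^*x_{\mu,S}^2\le\Prob(i\leftrightarrow\partial_i\text{ in }\cT_i\ \text{ and }\ j\leftrightarrow\partial_j\text{ in }\cT_j).
\end{equation}

\emph{Step 3: counting mergers.} Call a percolation cluster \emph{large} if it contains a hub or more than $\ell$ neurons. On the event in (\ref{twoarms}), both $i$ and $j$ lie in large clusters just before $\mu$ is added. Their links to $\mu$ are both open with probability $\theta_\mu^2$, independently of this event. If they are, $\mu$ either closes a loop or merges two large clusters.

There are $|H|$ large clusters at the start, and at most $N/\ell$ new ones are ever formed out of small clusters alone. So there are at most $|H|+N/\ell$ such mergers. By (\ref{chain}),
\[
D(G')\le2^kb^2\eta^{-2b}K'+2^kk^2\Big(K'+\frac{k(N+K')}{\eta^2M}+\frac N\ell\Big).
\]
Insert this into (\ref{weak}). Choosing first $\eta$ small, and then $M$ and $\ell$ large, proves the proposition.
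\end{proof}

This completes the proof of Theorem~\ref{main}.

\medskip
{\em Tree-like architectures --} We now evaluate the criterion when percolation can be computed on a limiting tree. Let $\omega_n$ be random graphs on $n$ vertices, seen from a uniformly chosen root. Suppose that their degrees are uniformly integrable and that they converge locally to an almost surely finite tree. Then on average only $o(n)$ edges lie in components with a cycle, so $\E\cyc(\omega_n)=o(n)$. In the other direction we use an elementary form of a familiar property of limits of forests; compare \cite{AL}.

\begin{lemma}\label{forest}
Suppose that $\E\cyc(\omega_n)=o(n)$, and that for each $r$ the size of the ball of radius $r$ around the root is tight. Keep each edge of $\omega_n$ independently with probability $q<1$. Then the probability that the root starts a path of $\ell$ kept edges tends to zero as $n\to\infty$ and then $\ell\to\infty$.
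\end{lemma}

\begin{proof}
By tightness, a set $V$ of small expected density has an $r$-neighbourhood of small expected density. Indeed, at most $M|V|$ vertices of that neighbourhood have a ball of radius $2r$ of size at most $M$. We may therefore discard $\cyc(\omega_n)$ edges and assume that $\omega_n$ is a forest.

Choose a top vertex in each tree, and let $h(v)$ be the number of edges in the longest kept path descending from $v$. A vertex with $h=t+1$ has a child with $h=t$ whose upward edge is kept. So the expected density of vertices with $h=t$ is at most $q^t$. A path first climbs and then descends. It climbs $r$ or more edges with probability at most $q^r$. Otherwise its starting point is within distance $r$ of the set $\{h\ge\ell-r\}$, which has expected density at most $q^{\ell-r}/(1-q)$. Let $\ell\to\infty$ and then $r\to\infty$.
\end{proof}

In particular, suppose that $\omega$ has uniformly integrable degrees and converges locally to a branching process. Then $K=o(N)$ if that process dies out. If it is supercritical, it remains so after a slight thinning, and $\liminf K/N>0$.

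Consider the ensemble of \cite{STAB}: a bipartite configuration model, with repeated links merged, common strength $\beta$ and $P/N\to\alpha\in(0,\infty)$. Assume that the empirical degree distributions converge to $P(d)$ and $P(e)$, together with the finite moments $\langle d\rangle$ and $\langle e^2\rangle$. The tail condition of Theorem~\ref{main} then holds. The local limit of $\omega$ is a branching process whose mean offspring over two generations is
\begin{equation}\label{A}
A=\frac{\langle d(d-1)\rangle}{\langle d\rangle}\sum_{e\ge2}P(e)\frac{e(e-1)}{\langle e\rangle}\,\theta_e^2 .
\end{equation}
By (\ref{theta}), this is the quantity found in \cite{STAB} from the growth of the field variances.

\begin{corollary}
In this ensemble, with unbiased $\pm1$ entries, the mean cross-talk is $o(N)$ if $A\le1$. If $A>1$, including $A=\infty$, it is at least a positive multiple of $N$ for large $N$.
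\end{corollary}

The graph need not be random. Take any $d$-regular graphs of diverging girth, with $d\ge3$ fixed and couplings $\pm\beta$. Then (\ref{annealed}) holds exactly when $(d-1)\tanh^2\beta\le1$. Every subsequential limit of the free energy is therefore non-analytic at the point of equality. Next take any simple $d$-regular graphs with $d\to\infty$, such as hypercubes, and couplings $\pm\beta/\sqrt d$. The limiting offspring law is Poisson with mean $\beta^2$, so (\ref{annealed}) holds exactly when $\beta\le1$. Neither statement requires the graphs to be expanders.

\medskip
{\em Optimal architectures --} Since Theorem~\ref{main} applies to every graph, we can optimize over all designs, including modular, geometric and degree-correlated ones.

\begin{theorem}\label{capacity}
(a) Let all patterns have size $c\ge2$ and strength $\beta$, and let $P/N\to\alpha\in(0,\infty)$. Whatever the architecture, $X=o(N)$ implies
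\begin{equation}\label{alphastar}
\alpha\le\alpha^*=\frac1c\Big[1+\frac1{(c-1)\theta_c^2}\Big].
\end{equation}
If $\alpha\le\alpha^*$ and $\alpha c$ is an integer, then $X=o(N)$ for all architectures of diverging girth in which every neuron has degree $\alpha c$.

(b) Consider a bipartite SG with Ising spins on both sides and independent unbiased couplings $\pm\beta$. Let the mean degrees of the two sides tend to $d,c\in(1,\infty)$. Whatever the graph, an annealed gap $o(N)$ implies $(d-1)(c-1)\tanh^4\beta\le1$. On biregular graphs of diverging girth this condition is also sufficient.
\end{theorem}

\begin{proof}
The sufficiency statements follow from the branching process criterion above. For necessity, take bipartite graphs with sides of sizes $N,P$ and with $E$ edges, such that $E/N\to d$ and $E/P\to c$. Open each edge with probability $p\in(0,1)$, and suppose that $(d-1)(c-1)p^2>1$. We show that the expected cycle rank cannot be $o(N)$. This gives (a) with $p=\theta_c$ and $d=\alpha c$, and (b) with $p=\tanh^2\beta$. The argument adapts the averaging behind the Moore bound for irregular graphs \cite{AHL,Hoory}.

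Assume that the expected cycle rank is $o(N)$, and put
\[
\Phi=\Big(\frac EN-1\Big)\Big(\frac EP-1\Big)=1+\frac{E(E-N-P)}{NP}.
\]
Split every vertex of degree above $M$ into as few vertices of degree at most $M$ as possible. This adds at most $E/M$ vertices to each side and does not increase the cycle rank of any set of edges. For large fixed $M$ we still have $\liminf\Phi p^2>1$.

Next, delete vertices of degree zero or one until none is left. Each deletion increases or preserves $E-N-P$ and, since $E>N+P$, also $\Phi$. We are left with graphs of size proportional to $N$, with degrees in $[2,M]$. Choose $q<1$ and $a>0$ such that $\Phi(qp)^2\ge e^{2a}$ for large $N$. By the packing of disjoint cycles used for Proposition~\ref{upper}, only $o(N)$ balls of any fixed radius contain a cycle.

For a directed edge $u$, let $n(u)\ge1$ be the number of its non-backtracking continuations $u\to u'$. Define
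\[
\rho_0(u)=1,\qquad 1-\rho_{t+1}(u)=\prod_{u\to u'}\big(1-qp\,\rho_t(u')\big).
\]
These numbers are positive and decrease with $t$. For fixed $t$ and all but $o(N)$ edges, $\rho_t(u)$ is the probability that $u$ is continued by an open path of $t$ edges at parameter $qp$. The arithmetic--geometric mean inequality gives
\[
\frac{\rho_{t+1}(u)}{1-\rho_{t+1}(u)}\ge qp\sum_{u\to u'}\rho_t(u')\ge qp\,n(u)\prod_{u\to u'}\rho_t(u')^{1/n(u)} .
\]

Take logarithms and average over $u$. The non-backtracking walk preserves the uniform law on directed edges, so the last product contributes the average of $\ln\rho_t$. This is at least the average of $\ln\rho_{t+1}$. Convexity of $x\ln(x-1)$ on $[2,\infty)$, applied to each side of the graph, shows that the average of $\ln n(u)$ is at least $\frac12\ln\Phi$. Hence the average of $-\ln(1-\rho_{t+1})$ is at least $a$.

Since $1-\rho_{t+1}\ge(1-p)^M$, the average of $\rho_{t+1}$ is at least $a(1-p)^M$ for every $t$. This contradicts Lemma~\ref{forest}.
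\end{proof}

For supports of size $c$ placed independently at random, the neuron degrees are asymptotically Poisson, and (\ref{A}) gives the critical load $1/[c(c-1)\theta_c^2]$. By (\ref{alphastar}), no design can raise it by more than $1/c$.

\medskip
In conclusion, for unbiased patterns of finite size, the absence of extensive cross-talk is decided on every architecture by one independent percolation process. The same process gives the annealed region of zero-field Ising SGs with symmetric couplings. It also shows that homogeneous graphs are optimal among all graphs in the two settings of Theorem~\ref{capacity}.

The criterion marks the onset of interference, not the loss of retrieval. On lattices and other bounded-degree graphs with a positive density of short loops, cross-talk is extensive at every temperature and need not signal a phase transition. Biased patterns are not covered, and neither are patterns of size growing with $N$ that violate the tail condition. The latter restriction may be removable in part. Setting $e_\mu=N$ and $\beta_\mu=\beta/N$ with $\beta<1$ in (\ref{theta}) places the percolation threshold at $\beta^{-1}=1+\sqrt\alpha$, which is the SG line of \cite{AGS}. We also leave open whether the term $\eps N$ can be dropped from the comparison of $\Delta$ with $K$.

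\end{document}
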